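# The Population Goal of Modal Clustering for Discontinuous and Singular Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal clusters are defined through the gradient flow of a smooth density. This leaves out distributions that have jumps, are flat, or live on lower-dimensional sets. Chacón (2015) suggested mollifying a nonsmooth density and letting the bandwidth tend to zero. We carry out this program for the Gaussian mollifier.

Consider a finite mixture of smooth positive densities on compact, smoothly bounded submanifolds of $\mathbb R^d$ of arbitrary dimensions. Assume that the components of dimension $d-1$, if there are any, satisfy a separation condition. We prove that the limit exists for almost every small perturbation of the mixture, and that its clusters are the basins of an explicit "sticky" gradient flow. For these mixtures, kernel modal clustering is strongly consistent if $h\to0$ and $nh^{k_*+4}/\log n\to\infty$, where $k_*$ is the largest dimension of a component.

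For the uniform distribution on a bounded open set, under a nondegeneracy condition, the limit is the watershed partition of the distance to the boundary. Consistency then has a sharp threshold at $h=R/\sqrt{\log n}$, where $R$ is the inradius.

*Key words and phrases:* Clustering consistency, distance function, distance in measure, modal clustering, mollifier, singular distribution.

## 1. Introduction

A clustering method can be called consistent only once its population goal is known. For modal clustering, which goes back to Fukunaga and Hostetler (1975), that goal was made precise by Chacón (2015). When the density is a Morse function, the clusters are the basins of its modes under the gradient flow.

A substantial theory now rests on this definition. Arias-Castro, Mason and Pelletier (2016) estimate the gradient lines, and Arias-Castro and Qiao (2026) give confidence bands for them. Azizyan et al. (2015) and Chen, Genovese and Wasserman (2017) bound the clustering error. Casa, Chacón and Menardi (2020) find its asymptotic form in one dimension.

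All these results require a smooth density, and many ordinary distributions do not have one. A subpopulation with a bounded range produces a jump. Data concentrated on curves or surfaces have no Lebesgue density. A uniform distribution has no gradient to follow. Kernel modal clustering can be run on samples from any of them, but it is not clear what it estimates. For discontinuous densities, Arias-Castro and Qiao (2021, Section 4.2) question whether gradient flow clustering is appropriate at all.

For clustering by level sets, the difficulty has been addressed by Rinaldo and Wasserman (2010) and Chen (2019), who allow singular distributions. Level sets, however, do not say to which mode a point of low density belongs. For whole basins, Chacón (2015, Section 5), following Donoho (1988), proposed taking the limit of the modal clusterings of mollified densities. He left open whether that limit exists and what it is.

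We answer these questions for the Gaussian mollifier and two families of distributions. The first consists of generic finite mixtures on manifolds with smooth boundary. Their supports may overlap and have different dimensions, with a restriction only on hypersurfaces. The second consists of uniform distributions on nondegenerate shapes. In both families the usual kernel procedure is consistent without any knowledge of the supports, although they call for very different bandwidths.

Section 2 formulates the limit and shows that it can fail to exist. Section 3 describes it for the two families, and Section 4 deals with consistency. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Mollified Clusterings

Let $P$ be a compactly supported distribution on $\mathbb R^d$, and let $\varphi_h$ be the $N(0,h^2I)$ density. The function $\varphi_h*P$ is positive and real analytic, and it vanishes at infinity. Hence each of its gradient ascent curves converges (Łojasiewicz, 1984). Let $\mathscr C_h$ be the partition of $\mathbb R^d$ according to the destination of these curves. When $\varphi_h*P$ is a Morse function, this is its modal clustering, up to a Lebesgue null set.

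We compare partitions through the distance in measure of Chacón (2015), written as
$$
d_P(\mathscr C,\mathscr D)=1-\sup\sum_l P(C_l\cap D_l).
$$
The supremum is over finite lists of distinct cells $C_l\in\mathscr C$ and distinct cells $D_l\in\mathscr D$. A finite clustering $\mathscr C_0$ is the *modal limit* of $P$ if $d_P(\mathscr C_h,\mathscr C_0)\to0$ as $h\to0$.

Some nondegeneracy is needed, even for a density that is $C^\infty$ on its support. Take $f$ on $[0,3]$, before normalization, with $f=2$ on $[1,2]$ and with $f'$ fixed and positive on $(2,3]$. On $[0,1]$, let $f'$ range over the complete metric space of $C^\infty$ functions that are bounded by one and vanish to infinite order at $1$. For small $h$, the sign of $(\varphi_h*f)'$ on the plateau is decided by the nearest nonconstant piece of $f$.

- If $f'>0$ just to the left of $1$, then $(\varphi_h*f)'>0$ on $[1.1,1.9]$. This interval lies in one cluster.
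- If $f'<0$ just to the left of $1$, then $(\varphi_h*f)'(1.4)<0<(\varphi_h*f)'(1.6)$. The interval is split near its middle.

Both kinds of $f'$ are dense, and for fixed $h$ both sign patterns are open conditions. By Baire's theorem, some $f$ exhibits both patterns at arbitrarily small bandwidths. It has no modal limit.

## 3. Describing the Modal Limit

### 3.1 Mixtures and the Sticky Flow

Consider
$$
P=\sum_{j=1}^m f_j\,\sigma_j . \tag{3.1}
$$
Here $\sigma_j$ is the volume measure of a compact $C^\infty$ submanifold $M_j\subset\mathbb R^d$ of dimension $k_j$, whose boundary is smooth or empty. The function $f_j$ is positive and $C^\infty$ on $M_j$, boundary included.

We call $M_j$ a *solid* if $k_j=d$, a *sheet* if $k_j=d-1$, and *thin* otherwise. The *wall* of a solid is its boundary, and the wall of a sheet is the sheet itself. The components are in *general position* if, at every point, the normal spaces of the manifolds $M_j\setminus\partial M_j$ and $\partial M_j$ through that point form a direct sum. We also assume the following.

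**(S)** No sheet meets the boundary of a solid, the boundary of another sheet, or a component of dimension $d-2$.

Sheets may cross one another and may lie inside solids. When there are no sheets, (S) imposes nothing.

For a set $J$ of components of equal dimension, put
$$
K_J=\bigcap_{j\in J}M_j,\qquad F_J=\sum_{j\in J}f_j .
$$
In general position, $K_J$ is a manifold with corners. The *constrained flow* on $K_J$ follows the projection of $\nabla F_J$ onto the tangent cone. Equivalently, for any smooth extension of $F_J$,
$$
\gamma'=\nabla F_J(\gamma)+\sum_{j\in J}(\lambda_jn_j+\nu_j),\qquad \gamma(t)\in K_J. \tag{3.2}
$$
The vector $\nu_j$ is normal to $M_j$, and $n_j$ is the inward unit normal of $\partial M_j$ in $M_j$. The multiplier $\lambda_j\ge0$ vanishes off $\partial M_j$. A Lipschitz solution exists from every initial point (Cornet, 1983), and it is unique by Gronwall's inequality. Its multipliers are bounded, and $(F_J\circ\gamma)'=|\gamma'|^2$.

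For $x$ in the support of $P$, let $J(x)$ index the components of lowest dimension that contain $x$. The *sticky path* of $x$ follows (3.2), with $J=J(x)$, until it meets another component of the same or lower dimension. It then restarts from that point by the same rule. The path consists of at most $m$ such *legs*. It never leaves a component that it is following, except for one of lower dimension.

Let $z$ be a stationary point of (3.2), and put
$$
I=\{j\in J:z\in\partial M_j\},\qquad S=K_J\cap\bigcap_{j\in I}\partial M_j .
$$
We call $z$ *nondegenerate* if $\lambda_j>0$ for all $j\in I$ and the Hessian of $F_J|_S$ at $z$ is nonsingular. If that Hessian is also negative definite, $z$ is a *mode*.

A point $x$ is *regular* if the following conditions hold.

**(R1)** It lies on no $\partial M_j$ and on at most one component of dimension less than $d$.

**(R2)** Each leg but the last ends by meeting exactly one new component, which is a solid or a sheet, the latter at an interior point. If the leg is prolonged, it lies strictly on the other side of the new wall for a short time.

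**(R3)** The last leg, with index set $J$, converges to a mode $z$ that lies on no wall of a component outside $J$. Neither the path nor $z$ meets a thin component that does not contain $x$.

We say that (3.1) is a *Morse mixture* if it is in general position, all stationary points are nondegenerate, and $P$-almost every point is regular. It then has finitely many modes. Let $\mathscr C_0$ consist of those of their basins under the sticky flow that have positive probability.

**Theorem 3.1.** *Every Morse mixture satisfying (S) has modal limit $\mathscr C_0$.*

Sticky paths can merge, so a set of positive probability might be carried into a saddle point. It is therefore not obvious that Morse mixtures are typical. We show that they are, in the spirit of Hunt, Sauer and Yorke (1992).

Choose $\psi_1,\psi_2,\ldots\in C_c^\infty(\mathbb R^d)$ so that, for each rational ball $B$, those supported in $B$ are $C^1$-dense in $C_c^\infty(B)$. Choose $\varepsilon_l>0$ with $\sum_l\varepsilon_l\|\psi_l\|_{C^r}<\infty$ for all $r$. Perturb (3.1) as follows:

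1. Translate each component by a random vector that has a density.
2. Multiply $f_j$ by $\exp(\sum_l\varepsilon_l\xi_{jl}\psi_l)$, with the $\xi_{jl}$ uniform on $[-1,1]$.
3. Renormalize.

All these variables are independent. The perturbation can be made as small as desired.

**Theorem 3.2.** *Let (3.1) satisfy (S), and let the translations be small enough to preserve (S). Then the perturbed distribution is a Morse mixture with probability one.*

### 3.2 Examples

On the line, take strictly decreasing components on $[0,2]$ and $[1,3]$, with nonvanishing derivatives. The modes are $0$ and $1$, and the clusters are $[0,1)$ and $[1,3]$. The border between the clusters is itself a mode, which cannot happen for a smooth density.

In the plane, a curve inside a solid captures every path that reaches it, and each crossing of two curves is a mode. In $\mathbb R^3$, a generic curve inside a solid captures only a null set of the solid's points. Thus, in the limit, a filament collects the surrounding clutter in two dimensions but not in three.

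Condition (S) cannot simply be deleted. In the plane, let an arc $M_1$ cross the boundary of a solid $M_2$ at $z$, making an acute angle $\alpha$ with the normal. Let $f_1$ increase in the direction that leaves $M_2$. The sticky path passes through $z$.

In the normalization (A.3) below, however, the solid exerts the bounded inward force $f_2(z)e^{-s^2/2h^2}+o(1)$ at distance $s$ from its boundary. By (A.2), an ascent curve started on the arc stays within $O(h^2)$ of it. If
$$
f_2(z)\cos\alpha>|f_1'(z)|>0,
$$
the curve cannot pass $z$, and $\mathscr C_h$ splits a sticky basin. These inequalities survive small perturbations.

### 3.3 Uniform Distributions

Now let $P$ be uniform on a bounded open set $\Omega$. Assume that $\Omega^c$ has positive measure in every neighborhood of each of its points. No smoothness is required. Write
$$
D(x)=\operatorname{dist}(x,\Omega^c),\qquad R=\max D .
$$
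The function $D(x)^2-|x|^2$ is concave, so $D^2/2$ has a unique supergradient ascent flow (Brézis, 1973). This flow moves away from the nearest boundary point and then along the medial axis. It is used in computational geometry to study and segment shapes (Dey, Giesen and Goswami, 2003; Lieutier, 2004).

Call $z$ a *peak* if it has exactly $d+1$ nearest points in $\Omega^c$ and lies in the interior of their convex hull. We assume the following.

**(U)** There are finitely many peaks whose basins cover $\Omega$ up to a null set.

**Theorem 3.3.** *Under (U), the modal limit of the uniform distribution on $\Omega$ is the partition into the basins of the peaks.*

A constant density can therefore have several modal clusters. For two triangles overlapping slightly at their tips, in the shape of an hourglass, the border is the segment across the waist.

## 4. Consistency of Data-Based Clusterings

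Let $X_1,X_2,\ldots$ be independent with distribution $P$, and let $h=h_n$ be deterministic. Let $\widehat{\mathscr C}_n$ be the partition by destination under the gradient flow of
$$
\hat f_n(x)=\frac1n\sum_{i=1}^n\varphi_h(x-X_i).
$$

**Theorem 4.1.** *Let $P$ be a Morse mixture satisfying (S), and let $k_*=\max_jk_j$. If $h\to0$ and $nh^{k_*+4}/\log n\to\infty$, then $d_P(\widehat{\mathscr C}_n,\mathscr C_0)\to0$ almost surely.*

For $k_*=1$ this is the bandwidth condition given by Chacón (2015) for smooth univariate densities. The ambient dimension does not enter it. The estimator need not converge uniformly, and for singular $P$ it diverges on the singular components.

Uniform distributions need much more smoothing.

**Theorem 4.2.** *Let $P$ be as in Theorem 3.3, with modal limit $\mathscr C_0$, and let $h\to0$.*

*(a) If $\liminf h^2\log n>R^2$, then $d_P(\widehat{\mathscr C}_n,\mathscr C_0)\to0$ almost surely.*

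*(b) If $\limsup h^2\log n<R^2$ and $nh^d\to\infty$, then $\liminf\mathbb E\,d_P(\widehat{\mathscr C}_n,\mathscr D)>0$ for every fixed finite clustering $\mathscr D$.*

## 5. Discussion

For generic mixtures satisfying (S), mollification gives a population goal that can be described without any mollifier. Points climb the density, are held by the supports they meet, and give priority to lower dimensions. For uniform distributions satisfying (U), the distance to the boundary takes the place of the density.

The results have limits. The Gaussian tails are used in the proofs, and we make no claim for other kernels. Mixture components with corners, and continuous densities with kinks, are not covered. When (S) fails, Section 3.2 shows that a different flow is needed, and we have not identified it in general. Condition (U) is assumed and has not been proved generic. Finally, our clusterings use exact gradient curves, and the discrete mean shift iteration would need a separate analysis.

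## Appendix: Proofs

Limits are taken as $h\to0$, and $c,C$ denote positive constants. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### A.1 An Expansion for One Component

Extend $M_j$ slightly beyond its boundary. Near $M_j$, let $\pi_j$ be the nearest-point projection onto the extension, and let $r_j=|x-\pi_jx|$. For a solid, $r_j=0$. Put
$$
u_j(x)=(2\pi h^2)^{-k_j/2}\int e^{-|x-y|^2/2h^2}f_j(y)\,d\sigma_j(y).
$$
Outside any fixed neighborhood of $M_j$, this function and its derivatives are exponentially small. The leading term below is familiar from boundary correction (Berry and Sauer, 2017). We need a version that can be differentiated twice.

**Lemma A.1.** *On a fixed neighborhood of $M_j$,*
$$
u_j=e^{-r_j^2/2h^2}\{A_j\Phi(s_j/h)+hB_j\varphi(s_j/h)+E_j\}, \tag{A.1}
$$
*with the following properties.*

1. *We have $A_j=A_j^0+h^2A_j^1$, and $A_j^0,A_j^1,B_j,s_j$ are smooth and independent of $h$.*
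2. *On $M_j$, $A_j^0=f_j$. Moreover, $A_j-s_jB_j\ge c$.*
3. *The function $s_j$ is positive, zero or negative according as $\pi_jx$ is interior to, on the boundary of, or outside $M_j$. On $\partial M_j$, $\nabla s_j=n_j$.*
4. *The derivatives of $E_j$ of order $\ell=0,1,2$ are uniformly $o(h^{2-\ell})$.*

*Under the conditions of Theorem 4.1, the same holds almost surely when $f_j\sigma_j$ is replaced by $n^{-1}\sum\delta_{X_i}$, the sum running over the observations drawn from component $j$.*

*Proof.* Drop the index $j$, and let $Q(x,y)=|x-y|^2-r(x)^2$. For $x$ near $M$ and $y\in M$,
$$
Q\ge c|y-\pi x|^2,\qquad \nabla_xQ=2(\pi x-y).
$$

Near the boundary, take coordinates in which $M=\{y_k\ge0\}$. Apply the Morse lemma with parameters, first in $y_1,\ldots,y_{k-1}$ and then in $y_k$. This gives coordinates $z$, depending smoothly on $x$, in which $Q=|z|^2$ and $M=\{z_k\ge-s(x)\}$. Here $s^2=\min_{y\in\partial M}Q(x,y)$, so $s$ does not depend on the chart.

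Up to an exponentially small term,
$$
e^{r^2/2h^2}u=(2\pi h^2)^{-k/2}\int_{z_k\ge-s}e^{-|z|^2/2h^2}a(x,z)\,dz ,
$$
where $a$ is smooth and $a(x,0)=f(x)$ on $M$. Expand $a$ to second order in $z$. The only monomials with nonzero integrals are $1$, $z_k$, $z_l^2$ for $l<k$, and $z_k^2$. They give $\Phi$, $h\varphi$, $h^2\Phi$ and $h^2\Phi-hs\varphi$, evaluated at $s/h$. The remainder has derivatives of order $\ell$ that are $O(h^{3-\ell})$.

Away from the boundary the same calculation applies without truncation. There we take $B=0$ and extend $s$ as a positive function. A partition of unity in $x$, with $B$ supported in a thin collar, gives (A.1).

For the empirical version, the derivatives of $e^{-Q/2h^2}$ of order $\ell\le2$ are $O(h^{-\ell}e^{-c|y-\pi x|^2/h^2})$. Apply Bernstein's inequality on a grid of polynomial size, followed by the Borel–Cantelli lemma. The additional error in the corresponding derivative of $E$ is
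$$
O\big(h^{-\ell}\{\log n/(nh^k)\}^{1/2}\big)=o(h^{2-\ell}).\qquad\square
$$

Sections A.2–A.4 use only Lemma A.1 and the inequality $u_j\ge0$. They therefore prove Theorems 3.1 and 4.1 together.

Define
$$
\theta_j=e^{-r_j^2/2h^2}\Phi(s_j/h),\qquad
\mu_j=h^{-1}e^{-r_j^2/2h^2}(A_j-s_jB_j)\varphi(s_j/h)\ge0 .
$$
Then $u_j=\theta_jA_j+O(h)$, and
$$
\nabla u_j=\theta_j\nabla A_j^0+\mu_j\nabla s_j-h^{-2}u_j\,(x-\pi_jx)+O\big(he^{-r_j^2/2h^2}\big). \tag{A.2}
$$
Along a leg whose components have dimension $k$, we use the normalization
$$
U=(2\pi h^2)^{(d-k)/2}\,\varphi_h*P=\sum_j(2\pi h^2)^{(k_j-k)/2}u_j . \tag{A.3}
$$
It changes only the speed of the ascent curves. We say that points $x_h$ are *settled in $J$* if $\theta_j(x_h)\to1$ for all $j\in J$.

### A.2 Following One Leg

The two middle terms of (A.2) act as penalties. We compare them with the constraints in (3.2) by an argument of the kind used for reflected equations (Lions and Sznitman, 1984).

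Let $\gamma$ be a leg of a regular path, with index set $J$, prolonged to all $t\ge0$. Let $x_h'=\nabla U(x_h)$, where the points $x_h(0)\to\gamma(0)$ are settled in $J$. Fix $0<\eta<\frac14\min_j\min f_j$.

**Lemma A.2.** *(a) If $\gamma$ is the last leg, then for every $T$ there are times $t_h\to T$ such that the points $x_h(t_h)$ are settled in $J$ and converge to $\gamma(T)$.*

*(b) Suppose that the leg ends at time $T$ on $M_i$. Let $\tau_h$ be the first time at which the $i$th term of (A.3) equals $\eta$. Then $\tau_h\to T$. On $[0,\tau_h]$, we have $x_h-\gamma\to0$ uniformly and $\theta_j\ge1/2$ for $j\in J$. The curve is settled in $J$ at some times $t_h\le\tau_h$ with $t_h\to T$.*

*Proof.* Stop the curve when some $\theta_j$, $j\in J$, falls to $1/2$, or when $|x_h-\gamma|$ reaches a small constant. In (a), stop at $T$ at the latest. In (b), stop at $\min(\tau_h,T+\delta)$ at the latest, with $\delta$ small.

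*The other components.* Consider a component outside $J$, other than $M_i$, that meets the leg. By regularity and (S), either it has dimension at least $k+2$, or it is a solid containing the leg in its interior and $k<d$. In the first case $|\nabla u_j|\le C/h$, and in the second $|\nabla u_j|\le C$. Either way it contributes $O(h)$ to $\nabla U$.

In (b), the $i$th term matters only near $\gamma(T)$. Let $g$ be the signed distance to its wall, negative on the side from which $\gamma$ arrives. Before stopping, $g(x_h)<0$, and $g(x_h)\le-h$ if $M_i$ is a sheet. By (A.2), the gradient of this term is $\mu\nabla g+O(h+h\mu)$ for some $\mu\ge0$. In (a), put $\mu=0$.

*An energy bound.* Let
$$
\Lambda=\mu+\sum_{j\in J}(\mu_j+h^{-2}u_jr_j).
$$
By general position, the nonnegligible forces counted in $\Lambda$ act in uniformly independent directions. Hence $\Lambda\le C(1+|x_h'|)$. Now $U$ is bounded before stopping, and $(U\circ x_h)'=|x_h'|^2$. Therefore
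$$
\int(|x_h'|^2+\Lambda^2)\,dt\le C. \tag{A.4}
$$
If $1/2\le\theta_j\le1-\epsilon$, then $\Lambda\ge c_\epsilon/h$. It follows that
$$
\int(1-\theta_j)\,dt\to0,\qquad j\in J. \tag{A.5}
$$

*Comparison with $\gamma$.* Put $\Delta=|x_h-\gamma|^2$. Since $\gamma\in M_j$, Taylor's formula gives
$$
\nabla s_j(x_h)\cdot(x_h-\gamma)\le s_j(x_h)+C\Delta,\qquad
-(x_h-\pi_jx_h)\cdot(x_h-\gamma)\le Cr_j\Delta .
$$
The force $\mu_j$ is exponentially small when $s_j>\sqrt h$. Also, $\theta_j\ge1/2$ implies $s_j\ge0$ and $r_j=O(h)$, so
$$
-(\lambda_jn_j+\nu_j)\cdot(x_h-\gamma)\le C(h+\Delta).
$$
Subtracting (3.2) from the equation of $x_h$, we obtain
$$
\Delta'\le C(1+\Lambda)(\Delta+\sqrt h)+C\sum_{j\in J}(1-\theta_j)+2\mu\max\{-g(\gamma),0\}.
$$
In (b), the last term is negligible on $[0,T-\epsilon]$ while $x_h$ is close to $\gamma$. Its integral over the remaining time is $O(\epsilon)$, by (R2) and (A.4). Gronwall's inequality, followed by $\epsilon\downarrow0$, shows that $\Delta\to0$ uniformly before stopping.

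*No component is lost.* By (A.5) and the initial condition, the curve is settled at a time that precedes the stopping time by $o(1)$. By (A.4), it moves a distance $o(1)$ in between. If it stopped because $\theta_j=1/2$, then $U$ would have decreased by at least $\frac12\min f_j-\eta-o(1)>0$. This is impossible, and (a) follows.

In (b), $\gamma$ crosses the wall immediately after $T$, while the stopped curve does not cross it. Before $T$, the leg does not meet $M_i$. Hence $\tau_h\to T$. $\square$

### A.3 Passing to the Next Leg

The new component exerts a force of order at least $1/h$. The main point is that this force does not pull the curve out of the solids that it already occupies, however many walls meet and whatever their weights.

**Lemma A.3.** *In case (b), put $z=\gamma(T)$. After $\tau_h$, the ascent curve passes through points that converge to $z$ and are settled in $J(z)$.*

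*Proof.* There are three cases.

*From solids to a solid.* Let $I=\{j\in J:z\in\partial M_j\}$. Write
$$
y_j=s_j/h,\qquad y=s_i/h,\qquad a_j=f_j(z),
$$
and evaluate the normals $n_j$ at $z$. We claim that $y_j\to\infty$ at time $\tau_h$ for every $j\in I$.

Suppose that this fails along a subsequence. Whenever the $y_j$ are large, define an effective distance $w$ by
$$
a_i\Phi(-w)=\sum_{j\in I}a_j\Phi(-y_j).
$$
Choose $\rho$ with $\max_{j\in I}|n_j\cdot n_i|<\rho<1$, and fix a large number $Y$. The curve is settled at $t_h$. So there is an interval $[t',t'']\subset[t_h,\tau_h]$ on which $w$ goes from $Y$ to $(1-\rho)Y/2$ and stays between these values.

On this interval, $x_h\to z$ and $y<0$. Since $U$ has not decreased after $t_h$,
$$
\Phi(y)\ge\Phi(-w)-o(1),\qquad\text{and so}\qquad -w-o(1)\le y<0. \tag{A.6}
$$
Put
$$
b=h^{-1}\sum_{j\in I}a_j\varphi(y_j),\qquad
N=(hb)^{-1}\sum_{j\in I}a_j\varphi(y_j)n_j .
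$$
As $b\ge c/h$, equation (A.2) gives $x_h'=bN+\mu n_i+o(b+\mu)$. Consequently, with $\zeta=hb/\{a_i\varphi(w)\}$,
$$
h(w+\rho y)'=(\zeta N+\rho n_i)\cdot(bN+\mu n_i)+o(b+\mu).
$$
By Mills' ratio, $\zeta$ is arbitrarily close to one when $Y$ is large. Then (A.6) implies $\mu\ge\rho b$. Moreover,
$$
(N+\rho n_i)\cdot(bN+\mu n_i)
=b|N+\rho n_i|^2+(\mu-\rho b)(\rho+N\cdot n_i)\ge c(b+\mu).
$$
The last constant is independent of $Y$, because the normals are linearly independent and $N$ is a convex combination of the $n_j$, $j\in I$.

Thus $w+\rho y$ increases on $[t',t'']$. But it starts at a value of at least $(1-\rho)Y-o(1)$, by (A.6), and ends below $(1-\rho)Y/2$. This contradiction proves the claim.

At $\tau_h$, the coordinate $y$ is bounded. Within distance $O(h)$ of that point, the old walls exert a force $o(1/h)$, while the new one exerts a force of order $1/h$. Hence $y$ reaches any fixed positive value after a displacement $O(h)$, with all the $y_j$ still tending to infinity. A diagonal choice gives settled points.

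*From sheets to a sheet.* By (S), no boundary of a sheet or solid passes through $z$. Let $hy_j$, $j\in J(z)$, be the signed distances to the sheets, and let $G(x)$ be the Gram matrix of their gradients. At $\tau_h$ the vector $y=(y_j)$ is bounded. For bounded $y$, equation (A.2) yields
$$
(y^\top G^{-1}y)'=-2h^{-2}\sum_ju_jy_j^2+O(1/h),\qquad u_j\ge c .
$$
So $|y|$ falls below any fixed positive number after a displacement $O(h)$. Again a diagonal choice suffices.

*From solids to a sheet.* By (S), no other wall passes through $z$. Let $v$ be the $i$th term of (A.3). At $\tau_h$, $v=\eta$, so $|g|=O(h\sqrt{\log(1/h)})$. The force toward the sheet has size $v|g|/h^2$, and all other forces are $O(1+v)$. While $|g|\ge\epsilon h$, the former dominates, $|g|$ decreases and $v\ge\eta/2$. The curve thus reaches $|g|=\epsilon h$ after a displacement $o(1)$. Let $\epsilon\downarrow0$ slowly. $\square$

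### A.4 Uniqueness of the Destination

Two nearby maxima of $U$ could split a cluster. The next lemma excludes this.

**Lemma A.4.** *Let $z$ and $J$ be as in (R3). There are a closed ball $B$ centered at $z$ and a number $\epsilon>0$ such that, for small $h$, all ascent curves starting in*
$$
V_h=\{x\in B:U(x)>F_J(z)-\epsilon\}
$$
*converge to the same local maximum $z_h$. Moreover, $z_h\to z$.*

*Proof.* The only components outside $J$ that can contain $z$ are solids having it in their interior, with $k<d$. Their contribution to $U$ tends to zero in $C^2$ near $z$.

By nondegeneracy, $z$ is an isolated stationary point and a strict local maximum of $F_J$ on $K_J$. Choose $B$, and then $\epsilon$, small. Since $U=\sum_{j\in J}\theta_jA_j^0+o(1)$, the closure of $V_h$ misses $\partial B$, and $\theta_j\ge1/2$ on $V_h$ for all $j\in J$. In particular, ascent curves do not leave $V_h$.

Consider critical points of $U$ in $V_h$. The bound $\Lambda\le C(1+|\nabla U|)$ gives $r_j=O(h^2)$ and $\mu_j=O(1)$, so these points are settled. By (A.2), their limit points are stationary for (3.2). They therefore converge to $z$, and $\mu_j\to\lambda_j>0$ for $j\in I=\{j\in J:z\in\partial M_j\}$.

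General position provides coordinates $(q,(s_j)_{j\in I},(v_j)_{j\in J})$ centered at $z$. Here $q$ parametrizes the face $S$, and $v_j$ represents $x-\pi_jx$ in an orthonormal normal frame. All the critical points under consideration lie in the set
$$
|q|\le\delta,\qquad |v_j|\le Ch^2\ \ (j\in J),\qquad
s_j>0,\ \ C^{-1}\le h^{-1}\varphi(s_j/h)\le C\ \ (j\in I).
$$
This set is convex in these coordinates. On it, $s_j/h\sim\sqrt{2\log(1/h)}$ for $j\in I$.

Differentiating (A.1) twice on this set gives
$$
\begin{aligned}
\partial_q^2U&=\operatorname{Hess}(F_J|_S)(z)+O(\delta)+o(1),\\
\partial_{s_j}^2U&=-(1+o(1))A_j^0\,s_jh^{-3}\varphi(s_j/h),\\
\partial_{v_j}^2U&=-h^{-2}\{A_j^0\,\mathrm{Id}+o(1)\}.
\end{aligned}
$$
All mixed blocks are $O(1)$. The first block is negative definite, and the eigenvalues of the other diagonal blocks tend to $-\infty$. So $U$ is strictly concave on this set when $\delta$ and $h$ are small. It has exactly one critical point in $V_h$, and the lemma follows. $\square$

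*Proof of Theorems 3.1 and 4.1.* A regular point $x$ is settled in $J(x)$, by (R1). Apply Lemmas A.2 and A.3 successively to its legs. Its ascent curve then enters the set $V_h$ of its limiting mode $z$, and so converges to $z_h$ for all small $h$. Match the basin of each $z$ with that of $z_h$, and use dominated convergence.

For the sample, this argument applies to every regular $x$ on the single event of probability one provided by Lemma A.1. $\square$

### A.5 Proof of Theorem 3.2

Normalization does not affect the paths, so we ignore it.

*General position and nondegeneracy.* Sard's theorem, applied to the translations, gives general position almost surely.

Condition on the translations. Finitely many of the $\psi_l$ have values and gradients spanning all possibilities at every point of the support. By parametric transversality, almost surely each restriction $F_J|_S$ to a face has only nondegenerate critical points, none of which lies on a smaller face. The latter property excludes a vanishing multiplier $\lambda_j$, $j\in I$. So all stationary points are nondegenerate, and they are finite in number.

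Since $(F_J\circ\gamma)'=|\gamma'|^2$, the limit set of a prolonged leg consists of stationary points. That set is connected, so the leg converges.

By Fubini's theorem, it now suffices to fix an interior point $x$ of a component, translated with that component, and to show that it is almost surely regular. Condition (R1) is immediate.

*Meeting new components.* Fix one of the finitely many possible lists of successive index sets. The prolonged leg $\gamma$ obtained by following that list does not depend on the translation of any component $M_i$ absent from the list.

For a submanifold $W\subset M_i$, consider the locally Lipschitz map $(t,y)\mapsto\gamma(t)-y$ on $[0,\infty)\times W$. If $\dim W\le d-2$, its image is null. If $\dim W=d-1$, the area formula shows that the points where the map is singular or not differentiable have null image.

Hence, almost surely, $\gamma$ avoids new thin components and the boundaries of new sheets, and meets new walls transversally. Also, its limit and its first meeting points with other components do not depend on the translation of $M_i$. Almost surely they lie off the wall of $M_i$, or off $M_i$ itself if it is thin. Together with (S), this proves (R2) and (R3), except that the limit might not be a mode.

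*Arrival on a face.* Let $z$ be a nondegenerate stationary point, with face $S$ and multipliers $\lambda_j$. Put $\chi=\sum_{j\in I}\lambda_js_j$. Near $z$ but off $S$, general position gives $|\gamma'|\ge c$. By stationarity at $z$,
$$
(\chi\circ\gamma)'=-|\gamma'|^2+O(|\gamma-z|)\le-c. \tag{A.7}
$$
Thus a path close to $z$ reaches $S$ in time $O(\chi)$, and remains on $S$ while it stays near $z$. This also holds after a small perturbation of $F_J$.

*Avoiding saddles.* Fix $J$ and a closed rational ball $B$. Let $\mathcal E$ be the event that the properties already proved hold, the last index set is $J$, and the limit $z$ is not a mode, lies in the interior of $B$, and is the only stationary point of $(K_J,F_J)$ in $B$. Countably many such events cover the remaining exceptional outcomes.

We show that, for every outcome in $\mathcal E$, some coefficient $\xi_{jl}$ has the following property: changing it alone by a sufficiently small $a\ne0$ leads out of $\mathcal E$. For a given pair $(j,l)$, the outcomes with this property have countable sections in $\xi_{jl}$. It follows that $\mathbb P(\mathcal E)=0$.

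Let $j$ be the last component met, or any $j\in J$ if there is only one leg. Changing $f_j$ does not affect the earlier legs. Changing $\xi_{jl}$ by $a$ adds $af_j\psi_l+O(a^2)$ to $F_J$.

Suppose first that the last leg $\gamma$ never reaches $z$. For $t\ge T$, with $T$ large, it lies in the local stable manifold $W$ of $z$ for the gradient flow of $F_J|_S$. Here $\dim W<\dim S$. Since $F_J$ increases strictly along $\gamma$, a small ball around $\gamma(T+1)$ misses $z$ and is visited only during $(T,T+2)$.

Take $\psi$ supported in that ball and vanishing on $\gamma$. Its gradient can be prescribed freely in directions normal to $\gamma$. By the variational equation, we can choose it so that the first variation of $\gamma(T+2)$ is not tangent to $W$. This is a $C^1$-open property, so some $\psi_l$ has it too.

For small $a\neq0$, the perturbed path misses $W$ at time $T+2$, and therefore leaves a fixed neighborhood of $z$. In doing so it gains a fixed amount of height. As $T$ is large, it rises above $F_J(z)$ and cannot converge to $z$.

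Suppose instead that $\gamma$ first reaches $z$ at a finite time $T\ge0$. Let $H=\operatorname{Hess}(F_J|_S)(z)$, and let $e$ be a unit eigenvector with positive eigenvalue. For small $r$, choose $\psi_l$ supported in $B(z,r)$ with
$$
|\nabla(f_j\psi_l)|\le C,\qquad \nabla_S(f_j\psi_l)(z)=e+O(r).
$$
By (A.7), $\gamma$ spends time $O(r)$ in that ball before $T$. Gronwall's inequality and (A.7) show that the perturbed path visits a point of $S$ within $O(|a|r)$ of $z$. Meanwhile the stationary point moves to
$$
z_a=z-aH^{-1}e+O(|a|r)+o(a).
$$
For small $r$, and then small $a\ne0$, the displacement from $z_a$ to the visited point is nearly parallel to $e$. The perturbed function is therefore larger there than at $z_a$, so the path cannot converge to $z_a$. $\square$

### A.6 Proofs of Theorems 3.3 and 4.2

Put
$$
g_h=\varphi_h*1_{\Omega^c}=1-|\Omega|\,\varphi_h*P,\qquad W_h=-h^2\log g_h,\qquad W=D^2/2 .
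$$
The functions $W_h$ and $\varphi_h*P$ have the same ascent curves. Let $Y$ have density proportional to $\varphi_h(x-y)$ on $\Omega^c$. Then
$$
\nabla W_h(x)=x-\mathbb E_xY,\qquad
\nabla^2W_h(x)=\mathrm{Id}-h^{-2}\operatorname{Cov}_xY. \tag{A.8}
$$
Laplace's principle gives $W_h\to W$ locally uniformly, as in Varadhan (1967).

Under the hypothesis of Theorem 4.2(a), put $\widehat W=-h^2\log(1-|\Omega|\hat f_n)$. On a fixed ball containing $\overline\Omega$,
$$
g_h\ge\exp\{-(R^2+o(1))/2h^2\}\ge n^{-1/2+c}.
$$
By Hoeffding's inequality on a grid, the $C^2$ error of $\hat f_n$ relative to $\varphi_h*P$ is almost surely $O(h^{-d-2}\sqrt{\log n/n})$ on that ball. Also $h^{-1}=O(\sqrt{\log n})$, and the first two derivatives of $g_h$ are $O(h^{-4}g_h)$. Hence $\widehat W$ is eventually defined there, and $\|\widehat W-W_h\|_{C^2}\to0$. Below, $V$ denotes either $W_h$ or $\widehat W$.

*Convergence of paths.* Both $V-|x|^2$ and $W-|x|^2$ are concave for small $h$. Let $x_h$ and $\gamma$ be the respective ascent curves from a point of $\Omega$. Adding the two supergradient inequalities gives
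$$
\tfrac12\big(|x_h-\gamma|^2\big)'\le2\|V-W\|_\infty+2|x_h-\gamma|^2 .
$$
Thus $x_h\to\gamma$ uniformly on bounded time intervals.

*One maximum for each peak.* Let $z$ be a peak, with nearest points $p_0,\ldots,p_d$. Near $z$,
$$
D(x)\le\min_l|x-p_l|\le D(z)-c|x-z| .
$$
For $x$ in a sufficiently small ball $B$ around $z$, the law of $Y$ concentrates, together with its first two moments, in prescribed small neighborhoods of the $p_l$.

At a critical point of $V$ in $B$, (A.8) gives $\mathbb E_xY=x+o(1)$. Since $z$ is interior to the simplex, each of those neighborhoods has probability at least $c$. Therefore $\operatorname{Cov}_xY\ge c\,\mathrm{Id}$, and the critical point is a nondegenerate maximum.

For small $\epsilon$, the component of $\{V>W(z)-\epsilon\}$ containing $z$ is relatively compact in $B$ and contains a fixed neighborhood of $z$. It is partitioned into the open basins of the maxima that it contains. By connectedness there is only one. Convergence of paths, (U) and dominated convergence prove Theorems 3.3 and 4.2(a).

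*Failure below the threshold.* Under the hypothesis of Theorem 4.2(b), there is a closed ball $B\subset\Omega$ on which $\min D^2>\limsup h^2\log n$. On it, $g_h=o(n^{-1/2})$. For $B(x,2h)\subset B$, consider
$$
Z_{n,x}(t)=(nh^d)^{1/2}\{\hat f_n(x+ht)-|\Omega|^{-1}\},\qquad |t|\le2 .
$$
Uniformly in $x$, these processes converge in law to a centered Gaussian field with covariance proportional to $e^{-|t-t'|^2/4}$. Indeed, their means vanish asymptotically, $nh^d\to\infty$ gives Lindeberg's condition, and the variances of their derivatives of each fixed order are bounded, which gives tightness.

The limit has full support in the continuous functions on the ball, because its spectral density is positive everywhere. Hence, with probability at least $c$,
$$
\min_{|t|\le1}Z_{n,x}(t)>\max_{|t|=2}Z_{n,x}(t).
$$
On this event, every point of $B(x,h)$ has its destination in $B(x,2h)$.

Choose at least $ch^{-d}$ disjoint balls $B(x,2h)\subset B$. Inner balls for which the event occurs share no cell of $\widehat{\mathscr C}_n$, and each has $P$-probability of order $h^d$. If $\mathscr D$ has $K$ clusters, the cells used in a matching with $\mathscr D$ can meet at most $K$ of these balls. Taking expectations,
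$$
\mathbb E\,d_P(\widehat{\mathscr C}_n,\mathscr D)\ge c-CKh^d .\qquad\square
$$
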